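# Regular 1-Greedy Dictionaries: a Converse to the Schmidt–Mirsky Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keeping the m largest terms of an expansion gives a best m-term approximation in two well-known situations: for 1-greedy bases, characterized by Albiac and Wojtaszczyk, and for singular value decompositions in unitarily invariant norms. We study the dictionaries with this property in a uniformly convex and uniformly smooth real Banach space of any dimension. We assume that the dictionary is regular: it is a smooth manifold along which the duality map is smooth and non-degenerate. We prove that it splits into components, and that every component of rank at least three is linearly equivalent to the set of minimal partial isometries in one of ten classes of operators, or to one of three exceptional sets. If there is a single component and its rank is infinite, the norm is a function of the singular values (of the eigenvalues in the self-adjoint classes).

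## 1 Introduction

Let $X$ be a real Banach space. A *dictionary* is a closed subset $D=-D$ of the unit sphere whose linear span $V$ is dense. Its elements are called *atoms*. We write $\Sigma_m$ for the set of linear combinations of $m$ atoms, and
$$\sigma_m(x)=\inf_{y\in\Sigma_m}\|x-y\|.$$

When the atoms are the vectors $\pm e_n$ of a basis, Konyagin and Temlyakov [10] determined when the $m$ largest terms of $x$ approximate it with error at most a constant times $\sigma_m(x)$. The case of constant 1 was settled in [2].

**Theorem 1.1** ([2]). *A basis is 1-greedy if and only if it is unconditional with suppression constant $K_s=1$ and has Property A.*

Property A says that the norm of a vector is unchanged when some of its largest coefficients are moved, with arbitrary signs, into gaps of its support. It is much weaker than symmetry [4]. Even the Haar basis of $L_p$, $1<p<\infty$, becomes 1-greedy after a renorming [1].

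The oldest example of exact optimality involves no basis. By theorems of Schmidt [15] and Mirsky [13] (see also [8]), truncating the singular value decomposition of an operator gives a best approximation of prescribed rank in every unitarily invariant norm. The following definition covers both situations.

DEFINITION. A finite or infinite linearly independent sequence $(d_i)$ of atoms is a *Schmidt system* if
$$\Big\|x-\sum_{i\in B}t_id_i\Big\|=\sigma_m(x)$$
for every finite sum $x=\sum t_id_i$, every $m$, and every set $B$ indexing $m$ coefficients of largest modulus. Here $\sigma_m$ refers to the whole dictionary. The dictionary is *1-greedy* if every $x\in X$ lies in the closed span of a Schmidt system. Its *rank* is the supremum of the lengths of its Schmidt systems.

For $D=\{\pm e_n\}$ this is the usual notion. We ask which other spaces and dictionaries have this property. In Hilbert spaces, Vishnevetskiy [17] gave necessary conditions and sufficient conditions for the related optimality of the pure greedy algorithm. For what survives of Schmidt's theorem for tensors, see [5]. We assume neither an inner product nor an algebraic structure, but we do assume smoothness.

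Let $X$ be uniformly convex and uniformly smooth, and let $x^*\in X^*$ denote the derivative of $\frac12\|\cdot\|^2$ at $x$.

DEFINITION. $D$ is *regular* if it is an embedded $C^\infty$ submanifold of $X$, the map $d\mapsto d^*$ is $C^\infty$ on $D$, and its derivative $g_d$ satisfies $\langle g_dv,v\rangle\ge c_d\|v\|^2$ on the tangent space $T_dD$, for some $c_d>0$.

The dimension of $D$ may be infinite and may vary between connected components. Normalized bases are regular. So are the rank one atoms of the Schatten classes $S_p$, $1<p<\infty$.

Two atoms are *orthogonal*, written $d\perp e$, if $(d,e)$ is a Schmidt system. The *components* of $D$ are the classes of the equivalence relation generated by non-orthogonality. We call $D$ *irreducible* if it has only one component. This is the case whenever $D/\pm$ is connected.

The *operator models* are the real vector spaces formed by the finite rank operators of the following ten kinds:

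- all operators between two Hilbert spaces over $\mathbb R$, $\mathbb C$ or $\mathbb H$;
- self-adjoint operators over $\mathbb R$, $\mathbb C$ or $\mathbb H$;
- skew-adjoint operators over $\mathbb R$ or $\mathbb H$;
- complex symmetric operators, and complex skew-symmetric operators.

They are Jordan triple systems for the product $\{xyz\}=\frac12(xy^\dagger z+zy^\dagger x)$, where $\dagger$ denotes the adjoint. The *exceptional models* are the three simple positive Jordan triple systems of $3\times3$ Hermitian matrices over the real, split and complex octonions. Their real dimensions are 27, 27 and 54 [11].

The atoms of a model are its minimal tripotents. In the operator models these are the partial isometries of the least possible nonzero rank. Two atoms $d,e$ of a model are orthogonal if $\{de\,\cdot\}=0$.

**Theorem 1.2.** *Let $D$ be a regular 1-greedy dictionary in a uniformly convex and uniformly smooth real Banach space $X$. Let $D_\alpha$ be its components and $X_\alpha$ their closed spans.*

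*(i) $X$ is the unconditional sum of the $X_\alpha$, with suppression constant 1, and $D_\alpha$ is a regular 1-greedy dictionary in $X_\alpha$.*

*(ii) If $D_\alpha$ has rank $r\ge3$, there is a linear bijection of its span onto a model. It takes $D_\alpha$ onto the atoms of the model, and the finite Schmidt systems onto the finite orthogonal families.*

*(iii) If the model in (ii) is an operator model, the norm of a linear combination of fewer than $r$ atoms of $D_\alpha$ depends only on its singular values, or on its eigenvalues in the three self-adjoint cases.*

**Corollary 1.3.** *Suppose, in addition, that $D$ is irreducible and that $\Sigma_m\ne X$ for every $m$. Then $X$ is isometric to the completion of an operator model under a norm which depends only on the singular values (on the eigenvalues in the self-adjoint cases).*

So the gap between 1-greediness and symmetry, which is wide for bases, closes for irreducible regular dictionaries of infinite rank. We do not classify components of rank two, and we do not know whether regularity can be dropped.

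In Section 2 we find the analogue of the condition $K_s=1$. In Section 3 we represent atoms by self-adjoint operators. Section 4 constructs an inner product and Section 5 a Jordan triple product. Section 6 proves (iii) and extends Theorem 1.1 to the models. Section 7 shows that the restrictions on the rank in (ii) and (iii) are needed.

Several ideas have antecedents. Section 4 parallels the theorem that symmetric orthogonality forces an inner product in dimension at least three [9]. Contractive projections and symmetric transition probabilities lead to Jordan structures in [3] and [7]. Ferus [6] obtained triple products from second fundamental forms, and rigidity from rank three on is familiar from isoparametric submanifolds [16]. None of these results is used. We do use the classification of Hilbert triples, stated as Theorem 5.2.

Throughout, $C=\mathbb RD=\Sigma_1$, and $T_c$ is the tangent space of the manifold $C\setminus\{0\}$ at $c$. Thus $T_d=\mathbb Rd\oplus T_dD$. In Sections 2–5, $X$ and $D$ satisfy the hypotheses of Theorem 1.2.

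## 2 Preliminary Results

A Schmidt system is a 1-greedy basis of its closed span, so it has $K_s=1$. Subsystems of Schmidt systems are Schmidt systems, and so are limits of Schmidt pairs.

Every $x$ has a *Schmidt expansion* $x=\sum t_id_i$ with $|t_1|\ge|t_2|\ge\cdots$, in which we omit zero terms. By continuity, $\sigma_m(x)=\|\sum_{i>m}t_id_i\|$. Hence $\Sigma_m$ is closed and consists of the vectors whose expansions have at most $m$ terms. In particular $T_c\subset\Sigma_2\subset V$.

The derivative $g_c:T_c\to X^*$ of $c\mapsto c^*$ defines a coercive form $\langle g_cv,w\rangle$ on $T_c$. This form is symmetric, as one sees by differentiating $\langle c^*,\partial_ic\rangle=\frac12\partial_i\|c\|^2$ in a chart. It makes $T_c$ a Hilbert space. Therefore
$$X=T_c\oplus N_c,\qquad N_c=\{y:\langle g_cv,y\rangle=0\text{ for all }v\in T_c\}.$$
Let $Q_c$ and $P_c=I-Q_c$ be the corresponding projections onto $T_c$ and $N_c$. They depend smoothly on $c$ and are unchanged when $c$ is scaled. Put $W_c=N_c\cap V=P_cV$, which is dense in $N_c$.

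**Proposition 2.1.** *Let $d\in D$.*

*(a) $P_dx$ is the unique element of least norm in $x+T_d$. Thus $y\in N_d$ if and only if $y^*$ annihilates $T_d$, and $\|P_dx\|<\|x\|$ unless $x\in N_d$.*

*(b) $P_dC\subset C$.*

*(c) An atom $e$ belongs to $N_d$ if and only if $e\perp d$.*

PROOF: Let $\rho_dx$ be the element of least norm in $x+T_d$. Uniform convexity gives the following principle: if $\operatorname{dist}(y_n,x+T_d)\to0$ and $\limsup\|y_n\|\le\|\rho_dx\|$, then $y_n\to\rho_dx$. In particular $\rho_dx$ is jointly continuous in $(d,x)$.

*Step 1.* If $d\perp e$, then $\|d+\varepsilon e-c\|\ge\varepsilon$ for $c\in C$ and $0<\varepsilon<1$. Taking $c=d+\varepsilon w+o(\varepsilon)$ with $w\in T_d$ gives $\|e-w\|\ge1$. So $\rho_de=e$, that is, $e^*$ annihilates $T_d$.

*Step 2.* Let $z\in\Sigma_k$. Write
$$d+\varepsilon z=c_\varepsilon+\varepsilon y_\varepsilon,\tag{1}$$
where $c_\varepsilon$ is the first term of a Schmidt expansion. The remainder has at most $k$ terms. Since $\varepsilon\|y_\varepsilon\|=\sigma_1(d+\varepsilon z)$, we have $\limsup_{\varepsilon\downarrow0}\|y_\varepsilon\|\le\|\rho_dz\|$. Also $c_\varepsilon-d=O(\varepsilon)$, so $z-y_\varepsilon=(c_\varepsilon-d)/\varepsilon$ has distance $o(1)$ from $T_d$. Hence $y_\varepsilon\to\rho_dz$.

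For $k=1$ this shows that $\rho_dz\in C$. If $\rho_dz\neq0$, it also shows that $d\perp\rho_dz/\|\rho_dz\|$, this pair being a limit of Schmidt pairs.

*Step 3.* We show that $d\perp e$ implies $e\in N_d$. Let $d'\in D$ with $\delta=\|d'-d\|$ small. Put $e'=\rho_{d'}e\in C$ and $u=e'-e\in T_{d'}$. Then $u$ is small, $\langle e'^*,u\rangle=0$, and
$$\langle e^*,u\rangle=\langle e^*,(Q_{d'}-Q_d)u\rangle=O(\delta\|u\|).$$
Regularity gives $\langle e'^*-e^*,u\rangle\ge\kappa\|u\|^2$ for some $\kappa>0$. So $\|u\|=O(\delta)$.

By Steps 1 and 2, $d'^*$ annihilates $T_{e'}$. Since $\operatorname{dist}(e,T_{e'})=O(\|u\|^2)$, we get $\langle d'^*,e\rangle=O(\delta^2)$. Thus $e\in N_d$.

*Step 4.* By Step 3, $y_\varepsilon\in N_{c_\varepsilon}$ in (1). In the limit $\rho_dz\in N_d$, so $\rho_dz=P_dz$ for $z\in V$. By continuity $\rho_d=P_d$. All three assertions follow. $\square$

**Lemma 2.2.** *(a) The atoms of a Schmidt expansion of $y\in N_d$ belong to $N_d$.*

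*(b) If $d\perp e$, then $P_dP_e=P_eP_d$.*

PROOF: (a) If $c$ is the first term, then
$$\|P_d(y-c)\|=\|y-P_dc\|\ge\sigma_1(y)=\|y-c\|.$$
Hence $y-c\in N_d$. Now repeat the argument with $y-c$.

(b) $P_e$ preserves $C$ and fixes $d$, so $P_eT_d\subset T_d$. Thus $P_dP_e=P_dP_eP_d$, and $P_dP_e$ is idempotent. For $y=P_dP_ex$ it follows that $\|P_ey\|=\|y\|$, so $y\in N_d\cap N_e$. Therefore $y$ is the element of least norm in $x+T_d+T_e$. This description is symmetric in $d$ and $e$. $\square$

PROOF OF THEOREM 1.2(i): Orthogonal atoms are at distance at least 1. So each component is open and closed in $D$, and is regular.

If $x\in X_\alpha$, then $x\in N_d$ for every $d\notin D_\alpha$. By Lemma 2.2(a), its Schmidt expansions use only atoms of $D_\alpha$. So $D_\alpha$ is 1-greedy.

Finally, consider a finite sum $\sum x_\beta$ with $x_\beta\in\operatorname{span}D_\beta$. The product of the contractions $P_d$, over the atoms $d$ of an expansion of $x_\alpha$, removes $x_\alpha$ and fixes the other terms. $\square$

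## 3 Shape Operators

For $d\perp e$ put $H_{de}=T_d\cap T_e$. By Lemma 2.2(b),
$$T_d=H_{de}\oplus(T_d\cap N_e).$$

Let $P'_v$ be the derivative of $c\mapsto P_c$ at $d$ in the direction $v\in T_d$. It maps $T_d$ into $N_d$ and $N_d$ into $T_d$. For $y\in N_d$ define
$$A^d_y:T_d\to T_d,\qquad A^d_yv=-P'_vy.$$
This operator depends linearly and continuously on $y$. Differentiating $\langle\partial_ic^*,P_cy\rangle=0$ in a chart gives
$$\langle g_d\partial_ic,A^d_y\partial_jc\rangle=\langle\partial_j\partial_ic^*,y\rangle,$$
so it is self-adjoint on the Hilbert space $T_d$.

**Lemma 3.1.** *Let $d\perp e$. Then $A^d_e$ vanishes on $T_d\cap N_e$. On $H_{de}$ it is an involution and coincides with $A^e_d$. In particular $(A^d_e)^2=Q_e|_{T_d}$.*

PROOF: Let $c(s)$ be a curve in $C$ with $c(0)=d$ and $c'(0)=v$. The curve $b(s)=P_{c(s)}e$ lies in $C$, so $b'(0)=-A^d_ev$ belongs to $H_{de}$. Orthogonality is symmetric, so $P_{b(s)}c(s)=c(s)$. Differentiating gives
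$$A^e_dA^d_ev=Q_ev.$$
The same holds with $d$ and $e$ exchanged. Hence $a=A^d_e|_{H_{de}}$ has inverse $A^e_d|_{H_{de}}$, and $A^d_e$ vanishes on $T_d\cap N_e$.

Now let $v\in H_{de}$. Differentiating $\langle b(s)^*,c'(s)\rangle=0$ gives $\langle e^*,c''(0)\rangle=\langle g_eav,v\rangle$.

Since $\langle e^*,v\rangle=0$, there is a curve $f(s)$ in $D$ with $f(0)=e$ and $f'(0)=-v$. Differentiating $\langle f(s)^*,f'(s)\rangle=0$ gives $\langle e^*,f''(0)\rangle=-\langle g_ev,v\rangle$. Moreover
$$d+e-c(s)=f(s)-\tfrac{s^2}2\big(c''(0)+f''(0)\big)+O(s^3).$$
The norm is $C^1$ away from zero, so
$$1=\sigma_1(d+e)\le\|d+e-c(s)\|=1-\tfrac{s^2}2\langle g_e(av-v),v\rangle+o(s^2).$$
Using also $-e$ in place of $e$, we obtain $|\langle g_eav,v\rangle|\le\langle g_ev,v\rangle$.

The operator $a$ is self-adjoint for $g_e$, because its inverse is. So its spectrum lies in $[-1,1]$. By symmetry the same is true of $a^{-1}$. Hence $a^2=I$. $\square$

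**Lemma 3.2.** *If $d,e,f$ are pairwise orthogonal, then $T_d\cap T_e\cap T_f=\{0\}$. Consequently $H_{ef}\subset N_d$ and $A^d_eA^d_f=0$.*

PROOF: Let $u$ be in the intersection. Take curves $c,\tilde c$ in $C$ through $d$ with velocities $v=A^d_fu$ and $w=A^d_eu$. The map
$$(s,t)\mapsto P_dP_{c(s)}P_{\tilde c(t)}e$$
takes values in $C$, and its first derivatives vanish at the origin. So its mixed derivative, which is $-P'_vu$, lies in $T_e$ and is annihilated by $f^*$.

On the other hand, differentiating $\langle(P_{c(s)}f)^*,Q_{c(s)}u\rangle=0$ gives
$$-\langle f^*,P'_vu\rangle=\langle g_fA^d_fv,u\rangle=\langle g_fu,u\rangle.$$
Hence $u=0$. The consequences follow from Lemmas 2.2(b) and 3.1. $\square$

Thus, if $y=\sum t_ie_i$ is a Schmidt expansion in $W_d$, then
$$(A^d_y)^n=\sum t_i^nA^d_{e_i}\qquad(n\text{ odd}).\tag{2}$$

From here to the end of Section 5 we replace $D$ by one of its components, and assume that **$D$ is irreducible of rank at least 3**.

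**Lemma 3.3.** *(a) $H_{de}\ne\{0\}$ whenever $d\perp e$. Hence $y\mapsto A^d_y$ is injective on $W_d$.*

*(b) For any two atoms there is an atom orthogonal to both.*

PROOF: (a) Fix $e$ and let $D_1=\{d\perp e:H_{de}=\{0\}\}$. We show that each $d\in D_1$ is orthogonal to each $b\in D\setminus D_1$. Since $e\notin D_1$, irreducibility then gives $D_1=\emptyset$.

We have $Q_dQ_e=0$ and $T_d\subset N_e$. For atoms $k\perp e$, the operator $A^e_k$ has norm 0 or 1. Hence $A^e_{P_ec}=0$ for $c\in C$ near $d$, and differentiation gives $A^e_w=0$ for $w\in T_d$.

Suppose first that $b\perp e$. Then $P_db\in C\cap N_e$, and $A^e_{P_db}=A^e_b$ has norm 1. So $\|P_db\|=1$, which means $b\perp d$.

For general $b$, write $P_eb=\lambda k$ with $k\perp e$ an atom. If $\lambda=0$ or $k\notin D_1$, the previous case gives $Q_db=Q_dP_eb=0$. Otherwise $T_e\subset N_k$, so $w=Q_eb$ equals $P_kb\in C\cap N_k$. If $w\neq 0$, then $b=w+\lambda k$ is a Schmidt expansion of an atom with two terms, which is impossible. If $w=0$, then $b=\pm k\in D_1$, which was excluded.

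For injectivity, note that $A^d_y$ acts on $H_{de_i}$ as $t_i$ times an involution.

(b) Call an atom $d$ *good* if $W_d$ contains two orthogonal atoms $e_1,e_2$. Good atoms exist.

First let $d$ be good and $e\perp d$. Suppose that $N_d\cap N_e=\{0\}$. Then $N_d\subset T_e$, so $P_d:C\to N_d$ is a submersion at $e$, and $C$ contains a neighbourhood of $e$ in $N_d$. By (2), $A^d_y$ and $(A^d_y)^3$ are linearly dependent on this neighbourhood. This is a polynomial condition along lines, so it holds on all of $N_d$. But it fails for $y=e_1+2e_2$. Hence $P_dP_e\ne0$, and $P_dP_eC$ contains an atom orthogonal to $d$ and $e$.

Next let $d$ be good and $b$ arbitrary. There is an atom $e\perp d$ with $P_dT_b\subset T_e$. Indeed, if $P_db\ne0$, normalize $P_db$. If $P_db=0$, difference quotients show that the linear space $P_dT_b$ lies in $C$. We then take any unit vector in it, or any $e\perp d$ if it is zero.

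Now $T_b\subset T_d+T_e$. By Proposition 2.1, an atom $h$ orthogonal to $d$ and $e$ is orthogonal to $b$. This $h$ is good, and the first case applied to $(h,b)$ shows that $b$ is good. So all atoms are good, and (b) follows. $\square$

## 4 The Inner Product

The next proof adapts the generic minimum polynomial of Jordan theory.

**Proposition 4.1.** *$\langle d^*,e\rangle=\langle e^*,d\rangle$ for all $d,e\in D$.*

PROOF: Assume $e\ne\pm d$ and choose $h$ orthogonal to both. Put $Y=sA^h_d+tA^h_e$. For real $(s,t)$ let $t_1,t_2$ be the Schmidt coefficients of $sd+te$, where $t_2$ may be zero.

Suppose that $Y$ and $Y^3$ are independent for some $(s,t)$. They are then independent outside a proper algebraic set. By (2),
$$Y^5=\alpha Y^3-\beta Y,\qquad \alpha=t_1^2+t_2^2,\quad\beta=t_1^2t_2^2.$$
By Cramer's rule $\alpha$ and $\beta$ agree generically with rational functions of $(s,t)$, and the identity persists for generic complex $(s,t)$. There $\alpha$ is the trace of multiplication by $Y^2$ on $\operatorname{span}(Y,Y^3)$, so $|\alpha|\le2\|Y\|^2$. A locally bounded rational function on $\mathbb C^2$ is a polynomial. By homogeneity, $\alpha$ is a quadratic form.

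If $Y$ and $Y^3$ are always dependent, then $Y^3=\alpha Y$ with $\alpha=t_1^2$. The same argument shows that $\alpha$ is a quadratic form.

Now take $s=1$ and let $t\downarrow0$. We have $|t_2|=\sigma_1(d+te)\le t$. By (1), the first term of the expansion is $d+tQ_de+o(t)$. Since $d^*$ annihilates $N_d$, in both cases
$$\alpha(1,t)=1+2t\langle d^*,e\rangle+o(t).$$
So the coefficient of $st$ in $\alpha$ is $2\langle d^*,e\rangle$. By symmetry it is also $2\langle e^*,d\rangle$. $\square$

Consequently
$$\Big(\sum a_id_i\,\Big|\,y\Big)=\sum a_i\langle d_i^*,y\rangle$$
is a well-defined symmetric bilinear form on $V$. Orthogonal families of atoms are orthonormal for it, so it is an inner product. Denote its norm by $|\cdot|$. For $x\in\Sigma_k$ and $y\in V$,
$$k^{-1/2}|x|\le\|x\|\le k^{1/2}|x|,\qquad |(x|y)|\le k^{1/2}|x|\,\|y\|.\tag{3}$$

The curves of vectors that we differentiate below lie in some $\Sigma_k$. By (3), their derivatives and remainder estimates are the same for both norms. In particular $\langle g_dv,y\rangle=(v|y)$, so $Q_d$ is the orthogonal projection of $V$ onto $T_d$. A vector $y\in V$ lies in $T_d$ exactly when $(y|f)=0$ for all atoms $f\perp d$.

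**Lemma 4.2.** *Let $h,e,f$ be pairwise orthogonal. Write $A=A^h$ and $a=A^e_f$. For $v\in H_{ef}$ we have*
$$A_vA_f=A_eA_{av}.\tag{4}$$
*The operator $A_v$ maps $H_{he}$ into $H_{hf}$ and $H_{hf}$ into $H_{he}$, and*
$$|A_vw|^2+|A_{av}w|^2=|v|^2|w|^2\qquad(w\in H_{he}).\tag{5}$$
*In particular, the spaces $A_vH_{hf}$, $v\in H_{ef}$, span a dense subspace of $H_{he}$.*

PROOF: Near $e$ the cone $C$ is a graph over $T_e$. Lift the line $e+sv$ to $C$, apply $P_h$, and normalize. This gives a curve in $D\cap N_h$,
$$e(s)=e+sv+\tfrac{s^2}2(n-|v|^2e)+O(s^3),\qquad n\in W_e\cap W_h.$$
Differentiating $A_{e(s)}A_{P_{e(s)}f}=0$ gives (4). Taking adjoints and replacing $v$ by $av$ gives $A_vA_e=A_fA_{av}$. These two identities yield the mapping properties.

Let $w\in H_{he}$. Since $A_nw=0$ and $(A_vw|A_ew)=0$,
$$|A_{e(s)}w|^2=|w|^2+s^2\big(|A_vw|^2-|v|^2|w|^2\big)+O(s^3).$$
On the other hand, $\Pi(s)=A_{e(s)}^2$ is an orthogonal projection, with $\Pi(0)w=w$ and $\Pi'(0)w=A_vA_ew=A_fA_{av}w$. Hence
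$$|A_{e(s)}w|^2=|w|^2-|w-\Pi(s)w|^2=|w|^2-s^2|A_{av}w|^2+O(s^3).$$
Comparison gives (5). The last assertion follows from (5), self-adjointness and $H_{ef}\neq\{0\}$. $\square$

For an atom $e$, let $V_1(e)\subset T_e$ be the closed span of the spaces $H_{ef}$, $f\perp e$. Let $V_2(e)$ be its orthogonal complement in $T_e$. Then $e\in V_2(e)\subset N_f$ for every $f\perp e$. Define a self-adjoint operator $M_e$ on $V$ by
$$M_e=2I\text{ on }V_2(e),\qquad M_e=I\text{ on }V_1(e),\qquad M_e=0\text{ on }W_e.$$

**Lemma 4.3.** *Let $e\perp h$. Write $A=A^h$, $E=A_e$ and $\Pi=E^2$. Then $M_eW_h\subset W_h$, and for $y\in W_h$*
$$(I-\Pi)A_y(I-\Pi)=A_{P_ey},\tag{6}$$
$$EA_yE+\Pi A_y\Pi=2(y|e)E,\tag{7}$$
$$\Pi A_y+A_y\Pi=A_{M_ey}.\tag{8}$$

PROOF: We have
$$W_h=(W_h\cap N_e)\oplus V_2(e)\oplus P_hV_1(e),$$
and the last summand is $V_1(e)\cap N_h$. So $M_e$ preserves $W_h$. The three identities are clear for $y=e$. By Lemma 3.2 they are also clear for $y\in W_h\cap N_e$.

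Let $y\in T_e\cap N_h$ with $(y|e)=0$, and put $Y=A_y$. Choose a curve $e(s)$ in $D\cap N_h$ with velocity $y$. Differentiating $A_{e(s)}^3=A_{e(s)}$ gives $Y\Pi+EYE+\Pi Y=Y$, whence (6) and (7). For (8) it now suffices to prove that $Y=\Pi Y\Pi$ if $y\in V_2(e)$, and that $\Pi Y\Pi=0$ if $y\in P_hV_1(e)$.

Let $y\in V_2(e)$. Then $A^e_fy=0$ for all $f\perp e$, so the derivative of $P_{e(s)}$ at $0$ vanishes on $W_e$. It is symmetric and maps $T_e$ into $W_e$, so it vanishes altogether. Thus $\Pi(s)=Q_{e(s)}|_{T_h}$ has derivative zero. Differentiating $A_{e(s)}=\Pi(s)A_{e(s)}\Pi(s)$ gives $Y=\Pi Y\Pi$.

Next, multiplying (4) on the right by $E$ shows that $\Pi A_v\Pi=0$ for $v\in H_{ef'}$, whenever $f'$ is orthogonal to both $e$ and $h$. It remains to show that, for every $f\perp e$, the space $P_hH_{ef}$ lies in such an $H_{ef'}$. There are three cases.

If $P_hf\ne0$, take $f'=P_hf/\|P_hf\|$. Then $P_hT_f\subset T_{f'}$ and $P_hT_e\subset T_e$.

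If $P_hf=0$ and $P_h(T_f\cap N_e)\ne\{0\}$, take a unit vector $f'$ in the latter space. The linear space $P_hT_f$ lies in $C$, hence in $T_{f'}$.

Finally, suppose that $T_f\cap N_e\subset T_h$. Choose an atom $k$ orthogonal to $e$ and $h$. Since $T_f\subset T_e+T_h$, we have $k\perp f$. By Lemma 3.2, $H_{fk}\subset T_f\cap N_e\subset T_h$, so $H_{fk}\subset H_{hk}$. By Lemma 4.2, the spaces $A^e_uH_{ek}$, $u\in H_{fk}$, lie in $H_{eh}$ and span a dense subspace of $H_{ef}$. Thus $P_hH_{ef}=\{0\}$. $\square$

## 5 The Triple Product

A *Jordan triple product* is a trilinear map $\{xyz\}=L(x,y)z$, symmetric in $x$ and $z$, such that
$$L(x,y)\{uvw\}=\{L(x,y)u,v,w\}-\{u,L(y,x)v,w\}+\{u,v,L(x,y)w\}.\tag{9}$$

**Theorem 5.1.** *If the regular 1-greedy dictionary $D$ is irreducible of rank at least 3, then $V$ carries a Jordan triple product, bounded for $|\cdot|$, such that*
$$L(x,y)^\dagger=L(y,x),\qquad 2L(d,d)=M_d\ \ (d\in D),\qquad L(d,e)=0\ \ (d\perp e).$$

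PROOF: *Step 1: local products.* Fix an atom $h$ and write $A=A^h$. If $x=\sum t_ie_i$ is a Schmidt expansion in $W_h$, then by (8)
$$A_x^2A_y+A_yA_x^2=\sum t_i^2A_{M_{e_i}y}\qquad(y\in W_h).$$
By (2), the space $A(W_h)$ is closed under cubes. By polarization it contains $A_x^2A_y+A_xA_yA_x+A_yA_x^2$, and hence $A_xA_yA_x$. Since $A$ is injective, the formula
$$A_{\{xyz\}_h}=\tfrac12(A_xA_yA_z+A_zA_yA_x)$$
defines a product on $W_h$. It satisfies (9), because the operator product does. Write $L_h(x,y)z=\{xyz\}_h$. The operator $2L_h(x,x)=\sum t_i^2M_{e_i}$ is self-adjoint.

The operator $K=L_h(x,y)-L_h(y,x)$ corresponds under $A$ to a commutator $Z\mapsto[\Omega,Z]$. For an atom $e\in W_h$, inserting $[\Omega,E]$ into (6) and (7) gives $Ke\in T_e$ and $(Ke|e)=0$. Schmidt expansions then give $(Kz|z)=0$ on $W_h$. So $L_h(x,y)^\dagger=L_h(y,x)$.

Any two atoms $d,e$ lie in some $W_h$. Hence
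$$M_de\in T_e,\qquad (M_de|e)=(M_ed|d).\tag{10}$$
The first assertion follows from (8) and (6). The second is the identity $(\{edd\}_h|e)=(d|\{dee\}_h)$.

*Step 2: the global product.* If $x=\sum s_id_i$ with pairwise orthogonal atoms, put $M_x=\sum s_i^2M_{d_i}$. If $y=\sum t_je_j$ is another such sum, (10) gives
$$(M_xy|y)=\sum_{i,j}s_i^2t_j^2(M_{d_i}e_j|e_j)=(M_yx|x).$$
So $M_x$ is independent of the expansion and is quadratic in $x$. Also $0\le(M_xy|y)\le2|x|^2|y|^2$. Let $M_{x,y}$ be the polarization of $M_x$, and define
$$\{xyz\}=\tfrac12(M_{x,y}z+M_{y,z}x-M_{x,z}y).$$
Then $2L(x,x)=M_x$.

A trilinear map that is symmetric in its outer variables and antisymmetric in its first two variables vanishes. So this product agrees with $\{\cdot\}_h$ on each $W_h$. By its definition, the bounded form $\tau(x,y,z,w)=(\{xyz\}|w)$ satisfies
$$\tau(x,y,z,w)=\tau(z,y,x,w)=\tau(x,w,z,y)=\tau(y,x,w,z).\tag{11}$$
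In particular $L(x,y)^\dagger=L(y,x)$.

*Step 3: orthogonal atoms.* Let $e\perp f$. For $z\in W_e$ we have $M_{e\pm z}=M_e+M_z$, so $M_{e,z}=0$. For $z\in T_e$, differentiate $M_cP_cf=0$ at $c=e$ in the direction $z$. This gives $2M_{e,z}f=M_eA^e_fz=A^e_fz$. Hence
$$2M_{e,z}f=A^e_fQ_eQ_fz\qquad(z\in V).$$
By Lemma 3.1 the right side is symmetric in $e$ and $f$. Since $M_{e,f}=0$, we conclude that $L(e,f)=0$.

*Step 4: flows.* By Step 3 and (11), $(L(x,y)e|f)=0$ whenever $e\perp f$. So $L(x,y)e\in T_e$ for every atom $e$. Since $L(d,y)z=L(z,y)d$, the range of $L(d,y)$ lies in $T_d$.

Let $S$ be a finite sum of operators $L(x,y)$. Both $S$ and $S^\dagger$ have range in some $\Sigma_k$. By (3),
$$|Sz|^2=(S^\dagger Sz|z)\le \text{const}\cdot|Sz|\,\|z\|,$$
so $S$ extends to a bounded operator on $X$. As a vector field it is tangent to $C\setminus\{0\}$, a closed submanifold of $X\setminus\{0\}$. Therefore $\exp(tS)C=C$.

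The same applies to $S^\dagger$, and $(\exp(tS)x\,|\exp(-tS^\dagger)y)=(x|y)$ on $V$. Since $\exp(tS)$ carries tangent spaces of $C$ to tangent spaces,
$$e\perp f\ \Longrightarrow\ \exp(-tS^\dagger)f\in C\cap N_{\exp(tS)e}.\tag{12}$$

*Step 5: the identity (9).* Put
$$\tau_S(x,y,z,w)=\tau(Sx,y,z,w)-\tau(x,S^\dagger y,z,w)+\tau(x,y,Sz,w)-\tau(x,y,z,S^\dagger w).$$
We must show that $\tau_S=0$ for $S=L(u,v)$. We treat its skew and self-adjoint parts separately.

If $S$ is the skew part, $\exp(tS)$ preserves the inner product and $C$. So it preserves the product, which was defined from these data. Differentiation gives $\tau_S=0$.

The self-adjoint part is a linear combination of operators $M_d$, so let $S=M_d$. Then $\tau_S$ has the first two symmetries in (11) and changes sign under the third. Differentiating the identity $L(\exp(tS)e,\exp(-tS)f)=0$, which follows from (12), gives
$$\tau_S(e,f,\cdot,\cdot)=0\qquad(e\perp f).\tag{13}$$

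Fix an atom $e$, and let $\Delta$ be the operator on $V$ with $(\Delta z|w)=\tau_S(e,e,z,w)$. It is skew. By (13) and the symmetries, $\Delta c\in T_c$ for all $c\in C\setminus\{0\}$, and $\Delta=0$ on $W_e$.

Choose $h$ orthogonal to $d$ and $e$. Since (9) holds in $W_h$, we also have $\Delta=0$ on $W_h$. In particular $\Delta e=0$. By skewness, the range of $\Delta$ lies in $H_{eh}$.

For $y\in W_e$, expand the identity $(\Delta c|P_cy)=0$ along a curve $c=e+sv+O(s^2)$ in $C$. Since $(\Delta c|y)=0$, the terms of order $s^2$ give $(\Delta v|A^e_yv)=0$. So $\Delta$ commutes with $A^e_y$ on $T_e$.

Choose $f$ orthogonal to $e$ and $h$. For $w\in H_{eh}$ and $y\in H_{hf}$ we have $A^e_yw\in H_{ef}\subset W_h$. Hence $A^e_y\Delta w=0$ for all such $y$, and (5) gives $\Delta w=0$. As $V=W_e+W_h+H_{eh}$, we obtain $\Delta=0$.

Together with (13) and Schmidt expansions, this shows that $\tau_S(x,x,\cdot,\cdot)=0$ for all $x\in V$. So $\tau_S$ is antisymmetric in its first two variables and symmetric in its first and third. Therefore $\tau_S=0$. $\square$

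We now use the following known classification. See [11, §11] for finite dimensions and [14, Chapter IV, §2] for the general case.

**Theorem 5.2** (Loos, Neher). *Let a real Hilbert space carry a bounded Jordan triple product with $L(x,y)^\dagger=L(y,x)$ and $L(x,x)\ge0$. Suppose that it has no nontrivial closed ideal and contains three pairwise orthogonal nonzero tripotents. Then it is isomorphic, as a triple system, to an exceptional model or to the Hilbert–Schmidt completion of an operator model.*

PROOF OF THEOREM 1.2(ii): Extend the product to the Hilbert completion $\widehat V$ of $V$. Atoms are tripotents, because $M_dd=2d$. For an orthogonal sum $x=\sum t_id_i$ we have $\{xxx\}=\sum t_i^3d_i$. So $|\{xxx\}|\le|x|^3$ on $\widehat V$, and every nonzero tripotent has $|x|\ge1$.

Tripotents $u,v$ with $L(u,v)=0$ satisfy $(u|v)=(u|\{uuv\})=0$. Since atoms have norm 1, they are minimal tripotents. Two atoms with $L(e,d)=0$ satisfy $M_de=0$, and so $e\perp d$. Thus the two notions of orthogonality agree.

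If $\mathcal I$ is a closed ideal, (11) shows that $\mathcal I^\perp$ is an ideal too. By minimality each atom lies in one of the two, and atoms in different ones are orthogonal. Since $D$ is irreducible, $\mathcal I$ is trivial. Theorem 5.2 therefore applies.

Next we check that every minimal tripotent $u$ of $\widehat V$ is an atom. Approximate $u$ in $|\cdot|$ by vectors $x_n\in V$. Then $|\{x_nx_nx_n\}-x_n|\to0$. Hence the part of a Schmidt expansion of $x_n$ with coefficients of modulus less than $\frac12$ tends to zero. The remaining parts lie in a fixed $\Sigma_k$, which is complete by (3). So $u\in V$. Its Schmidt coefficients are $\pm1$, and minimality leaves only one of them.

Finally, suppose that the $|t_i|$ are distinct and nonzero. The odd powers $\sum t_i^{2n+1}d_i$ of $x$ then determine its orthogonal expansion, up to order and signs. This expansion must therefore be a Schmidt expansion. So every finite orthogonal family is a Schmidt system. $\square$

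## 6 Symmetry and Property A

Property A lets us move a largest coefficient into a gap. In a component of rank at least three, a rotation lets us move any coefficient.

**Theorem 6.1.** *Under the hypotheses of Theorem 1.2, let $D_\alpha$ have rank $r\ge3$. Let $k<r$, let $t_1,\dots,t_k\in\mathbb R$, and let $z$ lie in the closed span of the other components. Then $\|z+\sum_{i\le k}t_id_i\|$ is constant along every smooth curve of orthogonal families $(d_1,\dots,d_k)$ in $D_\alpha$.*

PROOF: Let $e\perp f$ in $D_\alpha$, and let $v\in H_{ef}$ satisfy $A^e_fv=v$ and $|v|^2=2$. Such a $v$ exists after replacing $f$ by $-f$ if necessary. Put
$$e(\theta)=\cos^2\theta\;e+\sin\theta\cos\theta\;v+\sin^2\theta\;f.$$
Choose $h\in D_\alpha$ orthogonal to $e$ and $f$. By Lemma 4.2 and (6), $A^h_v$ exchanges $H_{he}$ and $H_{hf}$ isometrically and vanishes on the orthogonal complement of their sum. Use it to identify these two spaces. By (4), $A^h_e$ and $A^h_f$ then become the same involution $U$, and
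$$A^h_{e(\theta)}=\begin{pmatrix}\cos^2\theta\,U&\sin\theta\cos\theta\,I\\ \sin\theta\cos\theta\,I&\sin^2\theta\,U\end{pmatrix}.$$
This operator equals its cube, and its product with $A^h_{e(\theta+\pi/2)}$ is zero. Since $|e(\theta)|=1$, it follows from (2) and (6) that $e(\theta)$ and $e(\theta+\pi/2)$ are orthogonal atoms. Their sum is constant, so $e'(\theta)\in T_{e(\theta+\pi/2)}$.

Let $w$ be in the closed span of the atoms orthogonal to both $e$ and $f$. By Lemma 3.2 those atoms are orthogonal to every $e(\theta)$. Hence $te(\theta)+w\in N_{e(\theta+\pi/2)}$, and by Proposition 2.1(a) its norm has derivative zero. We have proved that
$$\|te+w\|=\|\pm tf+w\|\tag{14}$$
for a suitable sign.

Now put $y=z+\sum t_id_i$. By symmetry it suffices to show that $y^*$ annihilates $T_{d_1}D$. In a model every orthogonal family of fewer than $r$ atoms can be enlarged, so there is $h\in D_\alpha$ orthogonal to all the $d_i$. By Lemmas 2.2 and 3.2,
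$$T_{d_1}D=H_{d_1h}\oplus Z\oplus\bigoplus_{j\ge2}H_{d_1d_j},\qquad Z=T_{d_1}D\cap N_h\cap\bigcap_{j\ge2}N_{d_j}.$$
The first summand is annihilated because $y\in N_h$.

A vector $u\in Z$ is the velocity of a curve of atoms $d_1(s)$ orthogonal to $h,d_2,\dots,d_k$. By (14), moving $t_1$ to $h$, the norm of $y-t_1d_1+t_1d_1(s)$ takes at most two values. It is continuous, hence constant, and $t_1\langle y^*,u\rangle=0$.

Finally let $v\in H_{d_1d_j}$ be an eigenvector of $A^{d_1}_{d_j}$. After changing the signs of $d_j$ and $t_j$, we may assume that its eigenvalue is 1. Rotate the pair $(d_1,d_j)$ as above, and let $w=y-t_1d_1-t_jd_j$. Then
$$\|t_1e(\theta)+t_je(\theta+\tfrac\pi2)+w\|=\|t_1e(\theta)\pm t_jh+w\|=\|t_1d_1\pm t_jh+w\|.$$
Again the left side is constant, so $(t_1-t_j)\langle y^*,v\rangle=0$.

This proves the assertion for generic coefficients. The general case follows from the continuity of $y\mapsto y^*$. $\square$

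PROOF OF THEOREM 1.2(iii) AND COROLLARY 1.3: In an operator model, two orthogonal families of length $k<r$ lie in a finite-dimensional model of the same kind and of rank greater than $k$. There they are parametrized by incomplete orthonormal systems of vectors, and the corresponding Stiefel manifolds are connected. So the two families can be joined by a smooth curve, provided that in the self-adjoint cases we take all atoms positive. Theorem 6.1 now gives (iii).

If the rank $r$ is finite, then $\Sigma_r=X$. So in the corollary the rank is infinite. This excludes the exceptional models and makes (iii) applicable to all of $V$. $\square$

We finish with a converse, which has the form of Theorem 1.1. For an atom $d$ of a model, let $P_d$ be the Peirce projection onto $\ker L(d,d)$. For rectangular operators, $P_dx=(I-dd^\dagger)x(I-d^\dagger d)$.

We use the following standard facts about the models [11], [12].

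- $\ker P_d$ is the tangent space $T_d$.
- $\Sigma_m$ consists of the orthogonal sums of at most $m$ terms.
- Vectors in the range of $P_d$ expand in atoms orthogonal to $d$.

**Theorem 6.2.** *Give a model a smooth, strictly convex norm for which the atoms have norm 1. The following are equivalent.*

*(a) Every finite orthogonal family is a Schmidt system.*

*(b) Every $P_d$ is contractive and every finite orthogonal family has Property A.*

*If the model is finite-dimensional, these conditions hold if and only if its dictionary is 1-greedy.*

PROOF: Assume (a). Property A follows from Theorem 1.1. If $P_dy=y$, then $\sigma_1(d+\varepsilon y)=\varepsilon\|y\|$ for small $\varepsilon>0$. As in Step 1 of Proposition 2.1, $\|y+w\|\ge\|y\|$ for $w\in T_d$. So $P_d$ is contractive.

Assume (b). An orthogonal family has $K_s=1$, since its coordinate projections are restrictions of products of the $P_d$. By Theorem 1.1 it is a 1-greedy basis of its span.

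Let $x=\sum t_id_i$ be an orthogonal sum with distinct nonzero $|t_i|$, and let $z_0\in\Sigma_m$. Work in a finite-dimensional model containing the $d_i$ and the atoms of $z_0$. There $\Sigma_m$ is closed, so $x$ has a best approximant $z=\sum s_je_j$, with orthogonal atoms and nonzero coefficients.

Varying one term at a time shows that $(x-z)^*$ annihilates each $T_{e_j}$. By contractivity and strict convexity, $P_{e_j}(x-z)=x-z$. Thus $x=z+(x-z)$ leads to an orthogonal expansion of $x$. By uniqueness, $z$ is a sum of at most $m$ of the terms $t_id_i$.

It follows that $\|x-z_0\|$ is at least the error of the greedy truncation. Equal or zero coefficients are handled by continuity. The last assertion follows from the existence of orthogonal expansions and their uniqueness for generic coefficients. $\square$

## 7 Examples

### 7.1 1-Greedy of rank two does not imply an inner product

Let $Y$ be a finite-dimensional non-Euclidean space whose unit sphere is $C^\infty$ with positive curvature. On $X=\mathbb R\oplus Y$ put
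$$\|(a,y)\|^2=2(a^2+\|y\|^2),\qquad D=\{\pm\tfrac12(1,u):\|u\|=1\}.$$
This dictionary is regular and $D/\pm$ is connected. The cone $C$ is given by $|a|=\|y\|$, and the triangle inequality in $Y$ yields
$$\sigma_1(a,y)=\big||a|-\|y\|\big|.$$
For the vector $\frac{t_1}2(1,u)+\frac{t_2}2(1,-u)$ this equals $\min(|t_1|,|t_2|)$. So the pairs $\frac12(1,\pm u)$ are Schmidt systems, and $D$ is 1-greedy of rank two.

Proposition 4.1 fails here, since it would make the duality map of $Y$ linear. Nor is $C$ a quadric. Thus rank two allows a functional parameter, which disappears in rank three.

### 7.2 1-Greedy of finite rank does not imply unitarily invariant

Let $|\cdot|$ be the Hilbert–Schmidt norm on the real $3\times3$ matrices. Choose a nonzero even smooth function $\varphi$ on its unit sphere, supported in small neighbourhoods of an invertible matrix and its negative. For small $\varepsilon>0$,
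$$\|x\|=|x|\big(1+\varepsilon\varphi(x/|x|)\big)$$
is a smooth and strictly convex norm. It agrees with $|\cdot|$ near $\Sigma_2\setminus\{0\}$, so the rank one dictionary is regular.

For $y$ in the range of $P_d$, the functional $y^*$ is unchanged and annihilates $T_d$. Hence $P_d$ is contractive. Property A concerns only vectors with a gap in their support, and these lie in $\Sigma_2$. By Theorem 6.2 the dictionary is 1-greedy.

Yet the norm is not a function of the singular values. So the restriction to fewer than $r$ atoms in Theorem 1.2(iii) is necessary. This is the matrix counterpart of the finite-dimensional non-symmetric 1-greedy bases of [2].

## References

[1] F. Albiac, J. L. Ansorena, M. Berasategui and P. M. Berná, *Isometric renormings for greedy bases in Banach spaces, with applications to the Haar system in $L_p[0,1]$, $1<p<\infty$*, arXiv:2603.21733.

[2] F. Albiac and P. Wojtaszczyk, *Characterization of 1-greedy bases*, J. Approx. Theory **138** (2006), 65–86.

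[3] E. M. Alfsen and F. W. Shultz, *Geometry of State Spaces of Operator Algebras*, Birkhäuser, Boston, 2003.

[4] S. J. Dilworth, E. Odell, Th. Schlumprecht and A. Zsák, *Renormings and symmetry properties of 1-greedy bases*, J. Approx. Theory **163** (2011), 1049–1075.

[5] J. Draisma, G. Ottaviani and A. Tocino, *Best rank-k approximations for tensors: generalizing Eckart–Young*, Res. Math. Sci. **5** (2018); arXiv:1711.06443.

[6] D. Ferus, *Symmetric submanifolds of Euclidean space*, Math. Ann. **247** (1980), 81–93.

[7] Y. Friedman and B. Russo, *Classification of atomic facially symmetric spaces*, Canad. J. Math. **45** (1993), 33–87.

[8] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, Amer. Math. Soc., Providence, 1969.

[9] R. C. James, *Inner products in normed linear spaces*, Bull. Amer. Math. Soc. **53** (1947), 559–564.

[10] S. V. Konyagin and V. N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. **5** (1999), 365–379.

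[11] O. Loos, *Bounded Symmetric Domains and Jordan Pairs*, Lecture notes, University of California, Irvine, 1977.

[12] O. Loos, *Diagonalization in Jordan pairs*, J. Algebra **143** (1991), 252–268.

[13] L. Mirsky, *Symmetric gauge functions and unitarily invariant norms*, Quart. J. Math. Oxford (2) **11** (1960), 50–59.

[14] E. Neher, *Jordan Triple Systems by the Grid Approach*, Lecture Notes in Math. 1280, Springer, Berlin, 1987.

[15] E. Schmidt, *Zur Theorie der linearen und nichtlinearen Integralgleichungen. I*, Math. Ann. **63** (1907), 433–476.

[16] G. Thorbergsson, *Isoparametric foliations and their buildings*, Ann. of Math. **133** (1991), 429–446.

[17] K. S. Vishnevetskiy, *On the coincidence of pure greedy and best m-term approximations*, Math. Notes **111** (2022), 204–210.
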